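# Private and Dimension-Free Byzantine-Robust Federated Learning via Projected Truncated-Quadratic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**—A federated server should resist Byzantine clients while seeing only noisy sums of the clients' updates. Centered clipping, Huber and truncated-quadratic (TQ) aggregators can be computed from sums, but their bias scales with the total variance $G^2$ of the good updates. Spectral filters replace $G^2$ by the largest directional variance $H^2$, which can be $d$ times smaller in dimension $d$. However, their known private versions need either order $d^{3/2}$ clients or semidefinite programming on the raw updates. In this paper, we show that polylogarithmically many noisy sums suffice. Our rule applies the TQ loss to projections generated by a noisy power iteration. For every fixed Byzantine fraction $\delta<1/2$, it is differentially private, runs in time $\tilde O(nd)$ for $n$ clients, and has squared error $O(\delta H^2)+\tilde O(GH\sqrt d/(n\varepsilon))$. Both terms are optimal, the second up to logarithms. To our knowledge, this gives the first near-linear-time private and robust mean estimator with near-optimal sample complexity. It also gives a one-pass robust estimator whose memory and sample complexity are both near-linear in $d$. Finally, we obtain private nonconvex federated learning with error floor $O(\delta H^2)$, and prove that norm checks alone cannot give such dimension-free aggregation.

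## I. Introduction

Federated learning (FL) trains a model with $d$ parameters on data that remain with $n$ clients [1]. To protect the clients, the server is often shown only sums of their updates [2]. These sums are perturbed for differential privacy (DP) or computed on random cohorts. Meanwhile, a fraction $\delta$ of the clients may be Byzantine and submit arbitrary updates [3]. Resisting them appears to require inspecting individual updates, and reconciling the two demands is a central problem of the field [4].

Several robust rules are iteratively reweighted averages and therefore need only sums. They include the geometric median [5], centered clipping (CC) [6] and Huber aggregation [7]. Wang et al. [8] showed that the last two have a bias that grows with data heterogeneity, and proposed the truncated-quadratic (TQ) loss to reduce it. All these rules judge an update by its distance from a center. Their error is consequently governed by the trace $G^2$ of the covariance of the good updates.

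The unavoidable squared error is only of order $\delta H^2$, where $H^2$ is the largest eigenvalue of that covariance. Spectral filters attain it [9]–[11], but their analyses require very accurate sums. The private filter of [12] needs order $d^{3/2}$ clients, and the one-pass filter of [15] needs order $d^2$. Private estimators for $\tilde O(d)$ clients exist [13], [14], but they solve many semidefinite programs on the raw updates.

We show that optimal robustness requires sums no more accurate, up to logarithms, than those needed for ordinary averaging. Our contributions are as follows:

- **(i)** We prove that if Byzantine messages are constrained only in norm, every rule based on $Q$ sums has squared error $\Omega(\delta^2G^2/\log Q)$. Clients must therefore be held to more than a norm bound. We hold each of them to one update per aggregation.
- **(ii)** We propose the projected TQ (PTQ) rule. It uses polylogarithmically many noisy sums, and its robustness coefficient with respect to $H^2$ has the optimal order $\delta/(1-2\delta)$.
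- **(iii)** We deduce private and one-pass robust estimators with near-linear time and near-optimal sample complexity, for both bounded-covariance and sub-Gaussian data.
- **(iv)** We obtain private Byzantine-robust FL for nonconvex losses with error floor $O(\delta H^2)$.

Section II reviews earlier work, and Section III studies norm-based truncation. Sections IV and V present the aggregation rule and the FL algorithm, and Section VI concludes. Proofs are in the appendices. Table I compares the guarantees. Throughout, $\tilde O$ hides polylogarithmic factors.

**Table I.** Robust mean estimation for covariance at most $I$ and small $\delta$.

| Method | Squared error | Clients for privacy | Clients for one pass with $\tilde O(d)$ memory | Time |
|---|---|---|---|---|
| CC, Huber, TQ [6]–[8] | $O(\delta d)$ | – | – | $O(nd)$ per iteration |
| Fast filter [11] | $O(\delta)$ | – | – | $\tilde O(nd)$ |
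| Private filter [12] | $O(\delta)$ | $\tilde O(d^{3/2}/(\delta\varepsilon))$ | – | $\tilde O(nd^2+d^3)$ |
| Sum of squares [13] | $O(\delta)$ | $\tilde O(d/(\delta\varepsilon))$ | – | polynomial |
| Streaming filter [15] | $O(\delta)$ | – | $\tilde O(d^2/\delta)$ | $\tilde O(nd)$ |
| **PTQ** | $O(\delta)$ | $\tilde O(d/(\delta\varepsilon))$ | $\tilde O(d/\delta)$ | $\tilde O(nd)$ |

## II. Related Works

When only the total variance is bounded, the error floor $\delta G^2$ is order-optimal [16], [17]. Filtering under a covariance bound was developed in [9], [10] and applied to heterogeneous distributed learning in [18]. It reaches breakdown point $1/2$ [19]. We take from this literature the principle of removing more bad weight than good weight. Sketched outlier scores come from [11], and scores based on powers of the covariance are used in [15].

Privacy and Byzantine robustness are combined in [20], [21] by perturbing each client's message separately. We perturb sums, which requires much less noise. The closest results in this model are [12]–[14]. The estimator of [13] satisfies pure DP, which is stronger than our guarantee. The private estimator of [22] avoids semidefinite programming, but does not give dimension-free error under a constant fraction of corruptions. Cryptographic systems can check norm bounds [23] or general predicates [24] on hidden inputs. We treat that layer as given.

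Our rule also builds on the noisy power method [25], whose private version benefits from an incoherence property of the input. Byzantine clients can violate any such property. PTQ enforces one by discarding clients during the iteration, and the main new step is to analyze a power iteration whose matrix changes in this way.

## III. Limitations of Norm-Based Truncation

Client $i$ holds $x_i\in\mathbb R^d$. The set $\mathcal B$ of Byzantine clients has at most $f=\delta n<n/2$ elements, and $\mathcal G$ is its complement. Let $\bar x$ and $\Sigma$ be the empirical mean and covariance of the good vectors.

**Assumption 1 (Heterogeneity).** We have $\Sigma\preceq H^2I$, $\operatorname{tr}\Sigma\le G^2$ and $\|\bar x\|\le D$. The bounds are known and satisfy $H\le G\le\sqrt d\,H$ and $D\ge H$.

The radius $D$ will enter only through logarithms. We write $\mathbb A[\phi]=\frac1n\sum_{i=1}^n\phi(x_i)$.

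**Definition 1 (Sum query).** A query consists of a public function $\phi$ from $\mathbb R^d$ to $\mathbb R$ or $\mathbb R^d$, and a radius $\rho$. Values of $\phi$ are clipped to norm $\rho$. The answer is $\widehat{\mathbb A}[\phi]=\mathbb A[\phi]+\xi$, where $\xi$ is noise.

**Example 1.** Let the good vectors be spread evenly over $\pm Ge_1,\dots,\pm Ge_d$, so that $\bar x=0$ and $H^2=G^2/d$. Let all $\delta n$ Byzantine vectors equal $Ge_1$, with $\delta\le1/5$. The threshold prescribed in [8] is at least $G\sqrt{(1-\delta)/\delta}\ge2G$. Started at $\bar x$, CC and TQ therefore alter no input and return the plain average. Their squared error is $\delta^2G^2=\delta^2dH^2$.

This behavior is shared by every rule whose only protection is a norm check on each message.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $Q\ge2$, $n\ge C(d+\delta^{-2}\ln Q)$, $G^2=dH^2$ and $D\ge CG$. Suppose that each Byzantine client may contribute an arbitrary value of norm at most $\rho$ to each query. Then, for every randomized server making $Q$ noiseless queries, there are good vectors satisfying Assumption 1 and an attack under which its output $v$ obeys*
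$$\|v-\bar x\|^2\ge c\,\delta^2G^2/\ln Q$$
*with probability at least $1/2$.*

Proof: See Appendix A.

From now on, each Byzantine client chooses one arbitrary vector $x_i$ at the start of an aggregation, possibly knowing all good vectors. All queries are evaluated on these fixed vectors. This is the usual aggregation model of [6], [8], [16]. Under secure aggregation, it amounts to requiring that clients commit to their updates and answer consistently with them.

## IV. Robust Aggregation via Projected TQ

Let $\ell$ be an integer of logarithmic size, specified in (2). The following condition covers both privacy noise and sampling noise.

**Definition 2 (Accuracy).** The answers are $(s,b)$-accurate if, for every query and every unit vector $y$ fixed before it is answered,
$$|\langle y,\xi\rangle|\le s\rho+\sqrt{\mathbb A[\langle y,\phi\rangle^2]/b}$$
with conditional probability at least $1-2e^{-\ell}$ given the past. The value $b=\infty$ is allowed.

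PTQ maintains a public weight function $w:\mathbb R^d\to[0,1]$, a center $c$, and a bound $\Lambda$ on the weighted covariance. Each client can evaluate its own weight, and the server never sees it. The rule takes an accuracy parameter $\alpha$ and a margin $0<\beta\le1-2\delta$. It uses two subroutines.

*Median along $u$.* Start from the interval $[-D\|u\|,D\|u\|]$. At its midpoint $m$, query $\mathbf 1\{\langle x,u\rangle\le m\}$ with radius $1$. Keep the left half if the answer is at least $1/2$, and the right half otherwise. Return the midpoint after $\ell$ halvings. The coordinate-wise median performs this for all coordinates at once, using queries of radius $\sqrt d$.

*Probe of depth $j$.* Given stored pairs $(w_k,c_k)$ for $k\le j$, draw fresh independent $g_0,\dots,g_j\sim N(0,I/d)$. Set $u_0=g_0$ and
$$u_k=\frac8\Lambda\,\widehat{\mathbb A}\Big[w_k(x)\,(x-c_k)\operatorname{clip}_Z\langle x-c_k,u_{k-1}\rangle\Big]+g_k,\qquad k=1,\dots,j. \tag{1}$$
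Return $u_j$. Here $\operatorname{clip}_Z$ projects onto $[-Z,Z]$, and the query has radius $3RZ$, with $R$ and $Z$ set below.

**Algorithm 1: Aggregation rule PTQ**

1. Let $c$ be the coordinate-wise median. Set $R=2^{13}G/\sqrt\alpha$, $w(x)=\mathbf 1\{\|x-c\|\le R\}$ and $\Lambda=R^2$.
2. While $\Lambda\ge2^{26}H^2/\beta$, perform an *epoch*. Set $B=2^{-13}\Lambda$, let $\tau$ be the least number of the form $2^kB$ that is at least $\ell^2B/\alpha$, and set $Z=10\sqrt{\ell\tau}$. For $j=1,\dots,\ell$, perform the following *step*:
   - **(a)** Generate $r=32\ell$ probes $u^1,\dots,u^r$ of depth $j-1$.
   - **(b)** Compute the median $m_a$ along each $u^a$, and define $q(x)=\frac1r\sum_a(\langle x,u^a\rangle-m_a)^2$.
   - **(c)** For each $t\in\{B,2B,4B,\dots,\tau\}$, query the TQ loss $w(x)\min\{q(x),t\}$ with radius $t$. Select the largest $t$ whose answer is at most $2B$, or $t=B$ if there is none.
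   - **(d)** Update $w\leftarrow w\cdot(1-q/t)_+$.
   - **(e)** Update $c\leftarrow c+\widehat{\mathbb A}[w(x)(x-c)]/\max\{\widehat{\mathbb A}[w],1/8\}$, using radii $3R$ and $1$. Store $(w_j,c_j)=(w,c)$.

   At the end of the epoch, set $\Lambda\leftarrow\Lambda/2$.
3. Return $c$.

A direct implementation of the power method has summands of norm up to order $R^2$. In (1), step (d) reduces this to order $RZ$, which saves the factor $\sqrt d$ when $G^2=dH^2$. The price is that successive multiplications use different matrices, which need not commute. They are, however, nearly decreasing, and this is enough for a large eigenvalue to be detected.

**Lemma 1.** *Let $A_1,\dots,A_\ell$ be positive semidefinite, with $A_k\succeq A_{k+1}-\nu I$ for some $\nu\ge0$ and $\|A_\ell\|>\ell\nu$. Then*
$$\|A_\ell\cdots A_1\|\ge(\|A_\ell\|-\ell\nu)^\ell .$$

Our main result is the following.

**Theorem 2.** *There are absolute constants $C_0,C_1\ge1$ such that the following holds for every $p\in(0,1)$. Suppose that Assumption 1 holds, the answers are $(s,b)$-accurate, and*
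$$\ell\ge C_0\ln\frac{2ndD}{H\alpha p},\qquad C_0\ell^4\Big(\frac{sG\sqrt d}{H}+\frac db\Big)\le\alpha\le\beta^2. \tag{2}$$
*Then, with probability at least $1-p$, the output $v$ of PTQ satisfies*
$$\|v-\bar x\|^2\le C_1\,\frac{\delta+\alpha}{\beta}\,H^2 .$$
*The rule makes $Q=O(\ell^4)$ queries. It uses $O(\ell^4d)$ operations per client, and the server stores $O(\ell^3d)$ numbers.*

Proof: See Appendix B, which also proves Lemma 1.

Taking $\beta=1-2\delta$ gives the coefficient $O(f/(n-2f))$. If the server only knows an overestimate $\hat\delta<1/2$, it can take $\beta=1-2\hat\delta$. The Byzantine term then remains proportional to the true $\delta$.

A mechanism is $(\varepsilon,\zeta)$-DP if replacing one client's input changes the probability $P$ of any event to at most $e^\varepsilon P+\zeta$. We take $\varepsilon\le1$ and $\zeta\le1/e$.

**Corollary 1.** *Answer each query with noise $N(0,\rho^2z^2I)$, where $z=4\sqrt{Q\ln(1/\zeta)}/(n\varepsilon)$. Then the server's entire view is $(\varepsilon,\zeta)$-DP for all inputs. Moreover, (2) holds with some $\alpha=\tilde O(G\sqrt d/(Hn\varepsilon))$, provided that this value is at most $\beta^2$. Under Assumption 1 we then have, with probability at least $1-p$,*
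$$\|v-\bar x\|^2\le\frac{C_1\delta H^2}{\beta}+\tilde O\Big(\frac{GH\sqrt d}{\beta\,n\varepsilon}\Big).$$

Both terms are necessary, and the second is necessary even without Byzantine clients. For $G^2=dH^2$, a distributional version of the second bound appears in [26].

**Theorem 3.** *Let $n\varepsilon\ge2G\sqrt d/H$, $\zeta=o(1/n)$ and $D^2\ge H^2/(1-2\delta)$. Under Assumption 1, every $(\varepsilon,\zeta)$-DP aggregator has worst-case expected squared error*
$$\Omega\Big(\frac{\delta H^2}{1-2\delta}+\frac{GH\sqrt d}{n\varepsilon}\Big).$$

Proof: See Appendix C for Corollary 1 and Theorem 3.

Light tails and a known covariance permit a smaller error, which the same method attains.

**Theorem 4.** *Let $\delta\le\alpha\le\eta\le1/2$, with $\alpha$ below a small absolute constant, and let $\max\{\|\bar x\|,2\}\le D$. Suppose that all weights $w_i\in[0,1]$ with $\mathbb A[\mathbf 1_{\mathcal G}(1-w)]\le\alpha$ satisfy*
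$$\big\|\mathbb A[\mathbf 1_{\mathcal G}\,w\,(x-\bar x)(x-\bar x)^\top]-I\big\|\le\eta. \tag{3}$$
*Suppose also that the answers are $(s,b)$-accurate, with $\ell\ge C_0\ln(2ndD/(\alpha p))$ and $C_0\ell^4(sd+d/(b\eta))\le\alpha$. Then PTQ followed by a second phase returns $v$ with $\|v-\bar x\|^2=O(\alpha\eta)$, with probability at least $1-2p$. The resource bounds of Theorem 2 still hold.*

**Corollary 2.** *Let $\delta$ be below a small absolute constant. Let $P$ be a distribution whose mean has norm at most $D$, and consider two cases:*

- *$P$ has covariance at most $I$. Put $E=\sqrt\delta$ and $N=d/\delta$.*
- *$P$ is $O(1)$-sub-Gaussian with covariance $I$. Put $E=\delta\sqrt{\ln(1/\delta)}$ and $N=d/\delta^2$.*

*In each case, the mean can be estimated within $O(E)$, with probability at least $0.8$ and time $\tilde O(d)$ per sample, in either of the following ways:*

1. *with $(\varepsilon,\zeta)$-DP, from $\tilde O(N+d/(\delta\varepsilon))$ samples of which a $\delta$ fraction is replaced adversarially;*
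2. *in one pass with memory $\tilde O(d)$, from $\tilde O(N)$ independent samples of any distribution within total variation distance $\delta$ of $P$.*

Proof: See Appendix D for Theorem 4 and Corollary 2.

## V. Robust FL via Projected TQ

### A. Proposed Algorithm

Good client $i$ has a loss $\mathcal F_i$. The server seeks a stationary point of $\mathcal F_{\mathcal G}=\frac1{|\mathcal G|}\sum_{i\in\mathcal G}\mathcal F_i$, which may be nonconvex.

**Algorithm 2: Private Byzantine-robust FL**

For $t=0,\dots,T-1$:

1. The server broadcasts the model $\theta_t$.
2. Each good client fixes $x_i=\nabla\mathcal F_i(\theta_t)$, and each Byzantine client fixes an arbitrary vector.
3. The server computes $v_t$ by PTQ, with the noise level $z$ of Corollary 1 multiplied by $\sqrt T$.
4. The server sets $\theta_{t+1}=\theta_t-v_t/L$.

### B. Theoretical Analysis

**Assumption 2.** The loss $\mathcal F_{\mathcal G}$ is $L$-smooth, and $\mathcal F_{\mathcal G}(\theta_0)-\inf\mathcal F_{\mathcal G}\le\Delta$. At every $\theta$, the covariance of the good gradients has largest eigenvalue at most $H^2$ and trace at most $G^2$.

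**Theorem 5.** *Run Algorithm 2 with $D^2=2L\Delta+2C_1TH^2/\beta$ and a suitable $\alpha=\tilde O(G\sqrt{dT}/(Hn\varepsilon))$, assumed to be at most $\beta^2$. The whole run is $(\varepsilon,\zeta)$-DP with respect to the entire dataset of any good client. Under Assumption 2, with probability at least $1-p$,*
$$\frac1T\sum_{t=0}^{T-1}\|\nabla\mathcal F_{\mathcal G}(\theta_t)\|^2\le\frac{2L\Delta}T+\frac{C_1\delta H^2}{\beta}+\tilde O\Big(\frac{GH\sqrt{dT}}{\beta\,n\varepsilon}\Big).$$

Proof: See Appendix E.

The privacy claim concerns attackers who learn about the good data only from the transcript. The convergence claim also holds for attackers who know those data. If only $G$ is known, taking $H=G$ recovers the floor $O(\delta G^2)$ of [8], [16]. In general the floor is smaller by the factor $G^2/H^2$.

## VI. Conclusion

We have shown that dimension-free Byzantine robustness is compatible with a server that sees only a few noisy sums. Applying the TQ loss to the projections of a noisy power iteration gives the optimal order of bias, at a near-optimal cost in privacy, samples, memory and time.

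The results are theoretical. We have not optimized the constants or the logarithmic factors, which are large, and we report no experiments. The rule needs bounds on the heterogeneity and needs updates that stay fixed during an aggregation. Achieving the same guarantees under pure DP remains open.

## Appendix A: Proof of Theorem 1

We follow the usual statistical-query strategy of making the answers independent of the data. By scaling, take $H=5$ and $\rho=1$. Put $h=n-f$, $K=1+\sqrt{2\ln(20Q)}$ and $\sigma=\delta/(2K)$. Let the good vectors be $x_i=z+g_i$, where $z\sim N(0,\sigma^2I)$ and $g_i\sim N(0,I)$ are independent.

Fix a query $\phi$. Let $\Phi(z)=\mathbb E_g\phi(z+g)$ and $\bar\phi=\mathbb E\Phi(z)$. Since $\partial_k\Phi(z)=\mathbb E[\phi(z+g)g_k]$, Bessel's inequality bounds the Frobenius norm of the Jacobian of $\Phi$ by $1$. The Gaussian Poincaré inequality gives $\mathbb E\|\Phi(z)-\bar\phi\|\le\sigma$. Gaussian concentration then gives $\|\Phi(z)-\bar\phi\|\le K\sigma=\delta/2$, except with probability $1/(20Q)$.

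Let $\hat\phi$ be the average of $\phi$ over the good clients. Given $z$, the bounded-differences inequality gives $\|\hat\phi-\Phi(z)\|\le K/\sqrt h\le\delta/2$, with the same exceptional probability. When both bounds hold, every Byzantine client can send $(1-\delta)(\bar\phi-\hat\phi)/\delta$, which has norm at most $1$. The answer is then $(1-\delta)\bar\phi$.

Fix the server's coins, and consider the reference run in which every answer is $(1-\delta)\bar\phi$. Its queries and its output $v_0$ do not depend on the data. By a union bound, the attack reproduces this run with probability at least $0.9$.

We have $\bar x\sim N(0,(\sigma^2+1/h)I)$. Anderson's inequality and the Chernoff bound give
$$\Pr\{\|v_0-\bar x\|^2\le\sigma^2d/100\}\le\Pr\{\chi^2_d\le d/100\}\le0.17.$$
Since $h\ge d$, standard Gaussian bounds give $\Sigma\preceq25I$ and $\|\bar x\|\le D$ with probability at least $0.8$. Thus, with probability above $1/2$, Assumption 1 holds and the squared error is at least $\sigma^2d/100$. Averaging yields a fixed instance with the stated property. ∎

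## Appendix B: Proofs of Lemma 1 and Theorem 2

### 1) Proof of Lemma 1

Let $y_\ell$ be a unit top eigenvector of $A_\ell$. Put $y_{k-1}=A_ky_k$ and $r_k=y_k^\top A_ky_k/\|y_k\|^2$. For $A\succeq0$, the sequence $y^\top A^my$ is log-convex in $m$ by the Cauchy–Schwarz inequality. Hence the Rayleigh quotient of $A$ at $Ay$ is at least its Rayleigh quotient at $y$.

Together with $A_{k-1}\succeq A_k-\nu I$, this gives $r_{k-1}\ge r_k-\nu$. Therefore every $r_k$ is at least $\|A_\ell\|-\ell\nu>0$. The claim follows from $\|y_{k-1}\|\ge r_k\|y_k\|$ and $y_0=(A_\ell\cdots A_1)^\top y_\ell$. ∎

### 2) Notation and invariants

Scale so that $H=1$. Call client $i$ *active* if $w(x_i)>0$. Define
$$\mu_w=\frac{\mathbb A[wx]}{\mathbb A[w]},\qquad A(w,c)=\mathbb A[w\,(x-c)(x-c)^\top],\qquad V(w)=A(w,\mu_w).$$
Then
$$A(w,c)=V(w)+\mathbb A[w]\,(c-\mu_w)(c-\mu_w)^\top. \tag{4}$$
In particular, $w'\le w$ implies $V(w')\preceq A(w',\mu_w)\preceq V(w)$.

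Within an epoch, put $A_k=A(w_k,c_k)$, $M_k=8A_k/\Lambda$ and
$$\Gamma_0=I/d,\qquad\Gamma_k=M_k\Gamma_{k-1}M_k+I/d.$$
Write $\|y\|_\Gamma^2=y^\top\Gamma y$. We prove the following by induction.

- **(I1)** At the start of each epoch and after each step, $\mathbb A[\mathbf 1_{\mathcal G}w]\ge1/4$, $V(w)\preceq\Lambda I$ and $A(w,c)\preceq2\Lambda I$. All active clients lie within $3R$ of $c$.
- **(I2)** After step $j$, $\|c_j-\mu_{w_j}\|^2\le\alpha B/\ell$.
- **(I3)** After step $j$, active clients satisfy $\|x_i-c_j\|_{\Gamma_{j-1}}\le6\sqrt\tau$.
- **(I4)** $\operatorname{tr}\Gamma_j\le2$.

Since $\Lambda\ge1$, condition (2) implies
$$e_\Lambda:=\sqrt d\,\big(3Rs+\sqrt{2\Lambda/b}\big)\le\gamma\sqrt{\alpha\Lambda}/\ell^2, \tag{5}$$
where $\gamma$ is an absolute constant that can be made arbitrarily small by enlarging $C_0$.

There are between $1$ and $\ell$ epochs, and hence at most $\ell^2$ steps. The argument invokes $O(\ell^6(n^2+d))$ events, each of conditional failure probability at most $2e^{-\ell}$. By (2), all of them hold with probability at least $1-p$, and we assume that they do.

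### 3) Medians and initialization

Each coordinate of a median query has error at most $s\sqrt d+b^{-1/2}<\beta/4$. Let $J$ be the interval with center $\langle\bar x,u\rangle$ and half-length $2\sqrt{u^\top\Sigma u/\beta}$.

If the midpoint lies to the right of $J$, Chebyshev's inequality shows that the exact answer is at least $1-\delta-\beta/4\ge1/2+\beta/4$. The left half is therefore kept. The case of a midpoint to the left of $J$ is symmetric. Hence the search interval always meets $J$, and the returned value satisfies
$$|m-\langle\bar x,u\rangle|\le2\sqrt{u^\top\Sigma u/\beta}+\|u\|/\sqrt d. \tag{6}$$

The initial center thus has $\|c-\bar x\|\le3G/\sqrt\beta\le R/2$. By Markov's inequality, the initial truncation removes good weight at most $4G^2/R^2\le\alpha/100$. Here and below, weight is measured by $\mathbb A$. Invariant (I1) holds with $\Lambda=R^2$, and $\operatorname{tr}\Gamma_0=1$.

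### 4) Probes

Assume the invariants up to step $j$ of an epoch, and condition on the history so far. Let $\mathcal Y$ consist of the basis vectors and all vectors $x_i-x_{i'}$, $x_i-\bar x$ and $x_i-c_k$ with $k\le j$.

**Lemma 2.** *Let $u^1,\dots,u^r$ be fresh probes of depth $j$, and put $Sy=r^{-1/2}(\langle y,u^a\rangle)_{a\le r}$. Outside the failure events counted above,*
$$\tfrac12\|y\|_{\Gamma_j}\le\|Sy\|\le2\|y\|_{\Gamma_j}\qquad\text{for all }y\in\mathcal Y.$$

*Proof.* Consider one probe. Put $P_{m,k}=M_m\cdots M_{k+1}$, with $P_{m,m}=I$, and $\tilde u_m=\sum_{k=0}^mP_{m,k}g_k$. The matrices were fixed before the probe began, so $\tilde u_m\sim N(0,\Gamma_m)$. Also $\|y\|_{\Gamma_m}^2=\frac1d\sum_{k=0}^m\|P_{m,k}^\top y\|^2$.

Let $\xi_k$ be the noise in the $k$th query of (1). That query has radius $3RZ$, and by (I1) its second moment in every unit direction is at most $2\Lambda Z^2$. Apply Definition 2 in the fixed directions $P_{m,k}^\top y$, for $y\in\mathcal Y$ and $k\le m\le j$. Using (5) and $Z\le\ell^{3/2}\sqrt{\Lambda/\alpha}$, we get
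$$\frac8\Lambda|\langle P_{m,k}^\top y,\xi_k\rangle|\le\frac{8Ze_\Lambda}{\Lambda\sqrt d}\|P_{m,k}^\top y\|\le\frac{8\gamma}{\sqrt{\ell d}}\|P_{m,k}^\top y\|.$$
The Gaussian tail bound also gives $|\langle y,\tilde u_m\rangle|\le\sqrt{2\ell}\,\|y\|_{\Gamma_m}$.

Suppose that no active client is clipped in the first $m$ queries. Then $u_m-\tilde u_m=\frac8\Lambda\sum_{k=1}^mP_{m,k}\xi_k$, and the Cauchy–Schwarz inequality yields
$$|\langle y,u_m-\tilde u_m\rangle|\le8\gamma\|y\|_{\Gamma_m}\le0.1\|y\|_{\Gamma_m}. \tag{7}$$
If $m<j$, take $y=x_i-c_{m+1}$ with $w_{m+1}(x_i)>0$. By (I3),
$$|\langle y,u_m\rangle|\le(\sqrt{2\ell}+0.1)\,6\sqrt\tau\le Z.$$
So no active client is clipped in query $m+1$ either. By induction, (7) holds for $m=j$.

The $r$ vectors $\tilde u_j$ are independent Gaussians. By the chi-square tail bound, the average of $\langle y,\tilde u_j\rangle^2$ over the probes lies between $\frac12\|y\|_{\Gamma_j}^2$ and $\frac32\|y\|_{\Gamma_j}^2$, except with probability $2e^{-r/32}=2e^{-\ell}$. Combining this with (7) proves the lemma. ∎

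### 5) One step

Consider step $j$, and write $\Gamma=\Gamma_{j-1}$. Let $w,c$ be the weight and center before the step.

*Good scores.* Applying Lemma 2 to the basis vectors gives $\frac1r\sum_a\|u^a\|^2\le4\operatorname{tr}\Gamma\le8$. By (6) and $B\ge2^{13}/\beta$,
$$\mathbb A[\mathbf 1_{\mathcal G}q]\le8(1+9/\beta)\le B/100. \tag{8}$$

*Threshold.* Let $\mathcal T(t)=\mathbb A[w\min\{q,t\}]$. The query in (c) has second moment at most $t\,\mathcal T(t)$. By (2), its error is at most
$$st+\sqrt{t\,\mathcal T(t)/b}\le\mathcal T(t)/4+\tau(s+1/b)\le\mathcal T(t)/4+B/2.$$
Hence $t=B$ passes the test, and the selected $t$ has $\mathcal T(t)\le4B$. If $t<\tau$, then $2t$ fails the test. In that case $\mathcal T(2t)\ge B$, and so $\mathcal T(t)\ge B/2$.

*Lost weight.* Step (d) removes total weight $\mathcal T(t)/t$. By (8), it removes good weight at most $B/(100t)$.

- If $t<\tau$, the good weight removed is at most $1/50$ of the total, and hence at most $1/49$ of the Byzantine weight removed.
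- If $t=\tau$, the good weight removed is at most $\alpha/(100\ell^2)$.

Summing over the initialization and all steps so far gives
$$\mathbb A[\mathbf 1_{\mathcal G}(1-w_j)]\le(\delta+\alpha)/49. \tag{9}$$
In particular, $\mathbb A[\mathbf 1_{\mathcal G}w_j]\ge1/4$.

*Center.* Write $\mu=\mu_{w_j}$. Since $A(w_j,c)\preceq2\Lambda I$, identity (4) gives $\|\mu-c\|\le\sqrt{8\Lambda}$. Applying Definition 2 to each coordinate shows that the vector noise in (e) has $\|\xi\|\le e_\Lambda$. Since $\Lambda\le R^2$, the scalar noise has $|\xi_0|\le s+b^{-1/2}\le e_\Lambda/\sqrt\Lambda\le1/8$. Therefore
$$\|c_j-\mu\|=\frac{\|\xi-\xi_0(\mu-c)\|}{\mathbb A[w_j]+\xi_0}\le31e_\Lambda.$$
For small $\gamma$, (5) gives (I2). Invariant (I1) follows from (4), the monotonicity of $V$, and the fact that the active clients have diameter at most $2R$.

*Projections.* Active clients have $q\le\tau$, so any two of them satisfy $\|S(x_i-x_{i'})\|\le2\sqrt\tau$. Lemma 2 and convexity give $\|x_i-\mu\|_\Gamma\le4\sqrt\tau$. Moreover, $\|c_j-\mu\|_\Gamma^2\le2B/\ell$. This proves (I3).

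*Trace.* A weighted variance is a nonnegative combination of squared pairwise distances. Lemma 2 therefore applies to it, even though $w_j$ depends on $S$:
$$\operatorname{tr}(V(w_j)\Gamma)\le4\,\mathbb A[w_j\|S(x-\mu)\|^2]\le4\,\mathbb A[w_jq]\le4\mathcal T(t)\le16B.$$
By (4) and (I2), $\operatorname{tr}(A_j\Gamma)\le17B$. Consequently
$$\operatorname{tr}\Gamma_j\le1+\frac{64}{\Lambda^2}\|A_j\|\operatorname{tr}(A_j\Gamma)\le1+\frac{128}{\Lambda}\operatorname{tr}(A_j\Gamma)\le2, \tag{10}$$
which is (I4).

### 6) One epoch

By (4), (I2) and monotonicity,
$$A_k\succeq V(w_k)\succeq V(w_{k+1})\succeq A_{k+1}-(B/\ell)I.$$
Suppose that $\|V(w_\ell)\|>\Lambda/2$. Lemma 1 then gives $\|A_\ell\cdots A_1\|\ge(\Lambda/4)^\ell$, that is, $\|M_\ell\cdots M_1\|\ge2^\ell$. Hence $\operatorname{tr}\Gamma_\ell\ge4^\ell/d>2$, contradicting (I4).

Thus $V(w_\ell)\preceq(\Lambda/2)I$ and $A_\ell\preceq\Lambda I$. This is (I1) for the next epoch, and the induction is complete.

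### 7) The output

In the last epoch, $\Lambda<2^{27}/\beta$. Let $w$ be the final weight. Put $m_{\mathcal G}=\mathbb A[\mathbf 1_{\mathcal G}w]\ge1/4$, and let $\mu_{\mathcal G}$ be the weighted mean of the good clients. Then
$$m_{\mathcal G}(\mu_{\mathcal G}-\mu_w)=-\mathbb A[\mathbf 1_{\mathcal B}\,w\,(x-\mu_w)],\qquad m_{\mathcal G}(\mu_{\mathcal G}-\bar x)=-\mathbb A[\mathbf 1_{\mathcal G}(1-w)(x-\bar x)]. \tag{11}$$
Apply the Cauchy–Schwarz inequality in each direction. By (I1) and (9), these two vectors have norms at most $\sqrt{\delta\Lambda}$ and $\sqrt{\delta+\alpha}$. With (I2), we obtain
$$\|v-\bar x\|\le4\sqrt{\delta\Lambda}+4\sqrt{\delta+\alpha}+\sqrt{\alpha\Lambda},$$
which is the stated bound.

Each of the at most $\ell^2$ steps makes $O(\ell^2)$ queries and adds $O(\ell)$ vectors to the public description of $w$. A client that stores its past weights spends $O(d)$ operations per query. A client without state spends $O(\ell^3d)$. ∎

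## Appendix C: Proofs of Corollary 1 and Theorem 3

*Corollary 1.* We use three facts about zero-concentrated DP (zCDP) from [27]:

- Gaussian noise of variance $\sigma^2$ on a query of Euclidean sensitivity $a$ gives $a^2/(2\sigma^2)$-zCDP.
- These parameters add under adaptive composition.
- $\omega$-zCDP implies $(\omega+2\sqrt{\omega\ln(1/\zeta)},\zeta)$-DP.

Because of clipping, every query has sensitivity at most $2\rho/n$ on all inputs. Thus $\omega=2Q/(nz)^2=\varepsilon^2/(8\ln(1/\zeta))$, which gives $(\varepsilon,\zeta)$-DP.

The answers are $(z\sqrt{2\ell},\infty)$-accurate. Take $\alpha=C_0\ell^4z\sqrt{2\ell}\,G\sqrt d/H$. Since $\alpha\ge1/n$, a logarithmic $\ell$ satisfies (2), and Theorem 2 applies. ∎

*Theorem 3.* The first term is the two-point bound of [16]. Put $n-f$ clients at $0$ and $f$ clients at $ae_1$. The good set may consist of the clients at $0$. It may also consist of the $f$ clients at $ae_1$ and $n-2f$ others. Choose $a$ so that the second set has variance $H^2$. The two good means are then at squared distance $fH^2/(n-2f)$, while the inputs are identical.

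For the second term, we use [28, Lemma 5.1]. It states that if $\zeta=o(1/k)$, every $(\varepsilon,\zeta)$-DP estimate of the mean of $k$ points in $\{\pm m^{-1/2}\}^m$ has error $\Omega(\min\{1,\sqrt m/(k\varepsilon)\})$ with probability at least $1/3$ on some input. For $k=\lceil\sqrt m/\varepsilon\rceil$, the worst-case expected squared error is therefore $\Omega(1)$. There are finitely many inputs, and mixtures of DP mechanisms are DP. By the minimax theorem, some prior on inputs gives every DP mechanism Bayes risk $\Omega(1)$.

Let $r=\lfloor G^2/H^2\rfloor$ and $m=\lfloor d/r\rfloor$, so that $rk\le n$. Choose $r$ disjoint blocks of $m$ coordinates. Give each block $k$ clients, drawn from this prior independently across blocks and scaled by $H\sqrt{n/k}$. All other clients hold $0$, and all clients are good.

The second-moment matrix is block diagonal with trace $H^2$ in each block, so Assumption 1 holds. The aggregator's output on any one block is a DP function of that block's clients. Each block therefore contributes risk $\Omega(H^2k/n)$, and the total is $\Omega(rkH^2/n)=\Omega(GH\sqrt d/(n\varepsilon))$. ∎

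## Appendix D: Proofs of Theorem 4 and Corollary 2

### 1) The second phase

Run PTQ with $H=2$, $G=2\sqrt d$ and $\beta=1/2$. It ends with $V(w)\preceq2^{29}I$ and, for small $\alpha$, with $\|c-\bar x\|\le1$. Reset $R=16\sqrt{d\eta/\alpha}$, and multiply $w$ by $\mathbf 1\{\|x-c\|\le R\}$. Then run further epochs, starting from $\Lambda=2^{29}$ and continuing while $\Lambda\ge2^{28}\eta$, with two changes:

- In (1), the server subtracts $(1-2\eta)u_{k-1}$ from the answer before multiplying by $8/\Lambda$.
- In steps (c) and (d), $q$ is replaced by $q'=(q-q_0)_+$, where $q_0=2^{11}\eta/\alpha$.

### 2) Analysis

Subtracting two instances of (3) shows that every weight $\omega\in[0,1]^{\mathcal G}$ with $\mathbb A[\omega]\le\alpha$ satisfies
$$\mathbb A[\omega\,(x-\bar x)(x-\bar x)^\top]\preceq2\eta I,\qquad\|\mathbb A[\omega\,(x-\bar x)]\|\le\sqrt{2\alpha\eta}. \tag{12}$$
Taking traces shows that the new truncation removes good weight at most $\alpha/100$. As long as the lost good weight is at most $\alpha$, (3), (4) and (12) give
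$$V(w)\succeq V(\mathbf 1_{\mathcal G}w)\succeq(1-2\eta)I. \tag{13}$$

We repeat Appendix B with $N_k=A_k-(1-2\eta)I\succeq0$ and $M_k=8N_k/\Lambda$. The two matrix bounds in (I1) now apply to $V(w)-(1-2\eta)I$ and $A(w,c)-(1-2\eta)I$. Four estimates change.

*Noise.* We always have $A(w,c)\preceq KI$ with $K=2^{31}$. Replace $e_\Lambda$ by $\sqrt d\,(3Rs+\sqrt{K/b})$. The hypothesis of Theorem 4 and $\Lambda\ge\eta$ again give (5). The proof of Lemma 2 is unchanged. In the center update, $\|\mu-c\|=O(1)$ and $|\xi_0|\le e_\Lambda$. The error is thus $O(e_\Lambda)$, and (I2) follows.

*Good scores.* By (6) and $\|S\|_F^2\le8$, each of $q(x)$ and $\|S(x-\bar x)\|^2$ is at most twice the other plus $2^{10}$. By (12), the good clients with $\|S(x-\bar x)\|^2>16\eta/\alpha$ have weight at most $\alpha$. They contribute at most $16\eta$ to $\mathbb A[\|S(x-\bar x)\|^2]$. All other good clients have $q'=0$. Hence
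$$\mathbb A[\mathbf 1_{\mathcal G}q']\le32\eta\le B/100.$$
This replaces (8). The argument for (9) shows that the good weight lost in both phases stays below $\alpha$.

*Projections.* Active clients have $q\le\tau+q_0\le2\tau$. Thus $\|x_i-c_j\|_\Gamma\le4\sqrt{2\tau}+\sqrt{2B/\ell}\le6\sqrt\tau$, which is (I3).

*Trace.* Lemma 2 gives $\|x_i-\bar x\|_\Gamma^2\le8q'(x_i)+10q_0$. Use this for the Byzantine clients and (3) for the good ones. Since $V(w_j)\preceq A(w_j,\bar x)$ and $B\ge2^{15}\eta$,
$$\operatorname{tr}(N_j\Gamma)\le3\eta\operatorname{tr}\Gamma+32B+10\delta q_0+2B/\ell\le34B.$$
Inequality (10), with $N_j$ in place of $A_j$, still gives (I4).

Lemma 1, applied to the $N_k$, now shows that each epoch halves the bound. In the last epoch, $\Lambda=O(\eta)$. By (13), the Byzantine part $\mathbb A[\mathbf 1_{\mathcal B}w(x-\mu_w)(x-\mu_w)^\top]$ of $V(w)$ has norm at most $\Lambda$. The two vectors in (11) therefore have norms at most $\sqrt{\delta\Lambda}$ and $\sqrt{2\alpha\eta}$. Together with (I2), this proves Theorem 4. ∎

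### 3) Proof of Corollary 2

We use two standard facts [29, Chapter 3]. Each holds with probability at least $0.9$ for $n$ independent samples from $P$, whose mean we denote by $\mu$.

- If the covariance is at most $I$ and $n\ge Cd\ln(2d)/\delta$, one can delete $\delta n$ samples so that the rest have covariance $O(1)\cdot I$ or less and mean within $O(\sqrt\delta)$ of $\mu$.
- If $P$ is sub-Gaussian with covariance $I$ and $n\ge Cd/\delta^2$, every subset of at least $(1-3\delta)n$ samples has mean within $O(\delta\sqrt{\ln(1/\delta)})$ of $\mu$. Its second moment about $\mu$ is within $O(\delta\ln(1/\delta))$ of $I$.

Declare the replaced and deleted samples Byzantine. In the first case, Assumption 1 holds with $H=O(1)$ and $G=\sqrt d\,H$, and the Cauchy–Schwarz inequality gives $\|\bar x-\mu\|=O(\sqrt\delta)$. In the second case, convexity extends the bound from subsets to weights. Thus (3) holds with $\alpha=\delta$ and $\eta=O(\delta\ln(1/\delta))$. Part 1 follows from Theorems 2 and 4, with the noise of Corollary 1 calibrated to the total number of queries.

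For part 2, first suppose that each query is answered on $k$ fresh draws, with replacement, from a fixed population of size $n$. By Bernstein's inequality, the answers are $(2\ell/k,\,k/(2\ell))$-accurate. Hence $k=\tilde O(N)$ suffices, and the total number of draws is $N'=Qk=\tilde O(N)$. Each draw is processed once, using only the public state.

For the analysis, let the population consist of $n\ge100N'^2$ independent samples from the contaminated distribution, with $n$ polynomial in $N'$. This choice is consistent because $N'$ depends only polylogarithmically on $n$. With probability at least $0.99$, the population differs from a coupled clean sample in at most $2\delta n$ points, so the preceding facts apply with $2\delta$. With probability at least $0.99$, no index is drawn twice. Conditioned on that event, the draws are independent samples from the contaminated distribution. Taking $p=0.01$ proves part 2. ∎

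## Appendix E: Proof of Theorem 5

The privacy calculation of Appendix C applies to the $TQ$ queries of the run. For convergence, use failure probability $p/T$ in each round, and put $e^2=C_1(\delta+\alpha)H^2/\beta$. If $\|\nabla\mathcal F_{\mathcal G}(\theta_t)\|\le D$, Theorem 2 gives $\|v_t-\nabla\mathcal F_{\mathcal G}(\theta_t)\|\le e$. Smoothness then yields
$$\mathcal F_{\mathcal G}(\theta_{t+1})\le\mathcal F_{\mathcal G}(\theta_t)-\frac1{2L}\|\nabla\mathcal F_{\mathcal G}(\theta_t)\|^2+\frac{e^2}{2L}. \tag{14}$$
By induction,
$$\|\nabla\mathcal F_{\mathcal G}(\theta_t)\|^2\le2L\big(\mathcal F_{\mathcal G}(\theta_t)-\inf\mathcal F_{\mathcal G}\big)\le2L\Delta+te^2\le D^2,$$
so Theorem 2 applies in every round. Summing (14) over $t$ completes the proof. ∎
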